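# Deep Horseshoe Gaussian Processes: An Elementary Proof of the Contraction Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo and Randrianarisoa proved that tempered posteriors under the deep horseshoe Gaussian process prior adapt to smoothness and to compositional structure, even when the dimension grows with the sample size. Their proof rests on small ball probabilities in supremum norm. We give a short, self-contained proof that never bounds the supremum of a random function. Each Gaussian process in the network is conditioned on an event involving finitely many linear functionals, after which it is close to its target in mean square at every fixed point. Since the layers are independent, these pointwise bounds compose. We recover the single-layer, deep and high-dimensional theorems in full, with smaller logarithmic factors and with a polynomial, rather than exponential, factor in the effective dimension.

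## 1. Introduction

Contraction rates for Gaussian process (GP) priors are usually obtained from the concentration function of van der Vaart and van Zanten [17], which controls the prior mass of balls in supremum norm. For the squared-exponential process with random scalings, this was carried out in [18] and, with one scaling per coordinate, in [3].

*Deep Gaussian processes.* Compositions of GPs were proposed as priors in [6]. Rates over the compositional classes of [13] were proved by Finocchio and Schmidt-Hieber [8], for priors that select variables explicitly and constrain the smoothness of the paths; see also [2]. Castillo and Randrianarisoa [5] showed that tempered posteriors need neither device. Horseshoe priors on the scalings suffice: large scalings adapt to smoothness, and small ones "freeze" the paths in irrelevant directions.

*The existing proof.* The argument of [5], the only one we know of, bounds the concentration function with explicit dependence on the dimension. Its small ball term requires the metric entropy of the reproducing kernel Hilbert space, the Kuelbs–Li inequality [10], duality of entropy numbers and the estimates of Li and Linde [11]. Its approximation term uses a quantitative Whitney extension theorem. Freezing is treated separately, by Dudley's bound and Gaussian concentration.

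We use none of these tools. Our proof has three ingredients.

1. *Pointwise mean-square bounds are enough.* A layer is evaluated at a random input, which seems to call for a uniform bound on its path. But the input is independent of the layer. It therefore suffices to bound $\sup_x E[\,\cdot\,]$ instead of $E[\sup_x\,\cdot\,]$.
2. *A Poisson tail bound reduces the process to finitely many variables.* The squared coefficients in the power series of the process are Poisson probabilities. One union bound then handles active and frozen coordinates together.
3. *An explicit formula approximates the target.* It inverts Gaussian smoothing on Taylor polynomials and works directly on the cube.

*Origin of the ideas.* The power series is that of [15]. Local polynomial approximations and truncated series were used to bound covering numbers in [18, 14], and a dimension count of the same order as ours appears in [1, Corollary 18]. Splitting a GP into a finite-dimensional part and an independent remainder is classical in small deviations [11]. It also underlies inducing variable methods [16], and our conditioned prior resembles the layerwise variational family of [12]. Correcting a function by its derivatives before Gaussian smoothing is an idea from [9, 7]. Our recursion over layers is a mean-square version of the deterministic one in [13, 8]. What we add is the first ingredient above, and the way it lets these elementary devices give the whole result.

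Section 2 describes the setting, Sections 3 and 4 state the results, and Section 5 discusses them. Section 6 deduces the theorems from a single proposition, which is proved in Section 7. The appendix treats standard posteriors.

*Notation.* Let $I=[-1,1]$, and let $\Psi(x)=(x\wedge1)\vee(-1)$ act coordinatewise on vectors. The $\ell^p$ norm of a real or complex vector is $|\cdot|_p$, and $\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$. Throughout, $n\ge3$ and $L=\log n$.

## 2. The model and the deep horseshoe prior

We observe independent pairs $(X_i,Y_i)_{i\le n}$. The design points have an arbitrary law $\mu$ on $I^d$, and $Y_i\mid X_i\sim\mathcal N(f_0(X_i),\sigma_0^2)$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

### 2.1. Structural assumptions

For $g:I^t\to\mathbb R$, the bound $\|g\|_{\beta,\infty}\le K$ means that $|\partial^kg|\le K$ for all multi-indices with $|k|_1\le\lfloor\beta\rfloor$, and that
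$$|\partial^kg(x)-\partial^kg(y)|\le K|x-y|_\infty^{\beta-\lfloor\beta\rfloor}\qquad\text{when }|k|_1=\lfloor\beta\rfloor .$$
For $1\le t\le d$, $\beta>0$ and $K\ge1$, the class $\mathcal F_{VS}(K,\beta,d,t)$ consists of the maps $h:I^d\to I$ of the form $h(x)=g(x_S)$, with $|S|=t$ and $\|g\|_{\beta,\infty}\le K$. The coordinates in $S$ are called *active*.

The class $\mathcal F_{deep}$ consists of the compositions $h_q\circ\dots\circ h_0$ with
$$h_i=(h_{ij})_j:I^{d_i}\to I^{d_{i+1}},\qquad h_{ij}\in\mathcal F_{VS}(K_i,\beta_i,d_i,t_i),$$
where $d_0=d$ and $d_{q+1}=1$. In [5] all the radii $K_i$ are equal. Put
$$\alpha_i=\prod_{l=i+1}^q(\beta_l\wedge1),\qquad \gamma_i=\alpha_i\beta_i,\qquad r_i=\Big(\frac{L^{1+t_i/2}}{n}\Big)^{\gamma_i/(2\gamma_i+t_i)}. \tag{1}$$

### 2.2. Tempered posteriors

Let $\Lambda_f$ be the likelihood of $f$ divided by that of $f_0$. For a prior $\Pi$ and a fixed $\rho\in(0,1)$, the $\rho$-posterior is
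$$\Pi_\rho[B\mid X,Y]=\int_B\Lambda_f^\rho\,d\Pi(f)\Big/\int\Lambda_f^\rho\,d\Pi(f).$$

### 2.3. The priors

For $A\in\mathbb R_+^d$, let $W^A$ be the continuous centred GP on $I^d$ with covariance
$$E[W^A(x)W^A(y)]=\exp\Big\{-\sum_jA_j^2(x_j-y_j)^2\Big\}.$$

*One layer.* Draw the $A_j$ independently from a law $\pi$ and set $f=\Psi(W^A)$. The horseshoe law $\pi_\tau$ is that of $\tau|\chi Z|$, with $\chi$ standard Cauchy and $Z$ an independent standard normal. For $\pi=\pi_\tau$ the prior is denoted $\mathsf{HGP}(\tau)$.

*Several layers.* Given an architecture $(q,d_1,\dots,d_q)$, draw independent *nodes* $g_{ij}\sim\mathsf{HGP}(\tau_i)$ on $I^{d_i}$, for $0\le i\le q$ and $1\le j\le d_{i+1}$. Set $g_i=(g_{ij})_j$ and $f=g_q\circ\dots\circ g_0$.

Under the prior Deep–HGP, the architecture is drawn from a fixed law that gives positive mass to every architecture. Under Deep–HGP$(q_{max},d_{max})$, the depth is $q_{max}$ and all hidden widths equal $d_{max}$.

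## 3. Main results I: the shallow case

### 3.1. Freezing of paths in mean square

The following proposition contains everything we need about Gaussian processes.

**Proposition 1.** *For each $\beta>0$ there is $C=C(\beta)\ge e$ with the following property. Let $h\in\mathcal F_{VS}(K,\beta,d,t)$ have active set $S$. Let $a\ge1$, and let $A$ be deterministic with $a\le A_j\le2a$ for $j\in S$. Put $\eta=(\sum_{j\notin S}A_j^2)^{1/2}$. Then there is an event $\mathcal E$, determined by $W^A$, such that*
$$P(\mathcal E)\ge\exp\big\{-K^2(Ca)^t\log^{1+t/2}(ea)\big\}, \tag{2}$$
$$\sup_{x\in I^d}E\big[(W^A(x)-h(x))^2\,\big|\,\mathcal E\big]^{1/2}\le CKt^{1+\beta}a^{-\beta}+3\eta. \tag{3}$$

Since $|h|\le1$, the bound (3) also holds with $\Psi(W^A)$ in place of $W^A$. The inactive coordinates enter only through $\eta$.

### 3.2. Single layer setting

As in [5], let $\xi=2\sigma_0^2/\sqrt{1+4\sigma_0^2}$. This is a one-to-one function of $\sigma_0$.

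**Theorem 1.** *Let $\Pi$ be the one-layer prior with scaling law $\pi$, and let $C=C(\beta)$. Suppose that $a\ge1$ and $0<\varepsilon_n\le1$ satisfy*
$$\varepsilon_n^2\ge\big\{C^2K^2t^{2+2\beta}a^{-2\beta}\big\}\vee\big\{K^2(Ca)^tL^{1+t/2}/n\big\}, \tag{4}$$
$$\pi\Big(\Big[0,\frac{\xi}{8d\sqrt{\rho n}}\Big]\Big)^{d-t}\,\pi([a,2a])^t\ge2e^{-\rho n\varepsilon_n^2/2}. \tag{5}$$
*Then, for some $M=M(\rho,\xi)$,*
$$\sup_{f_0\in\mathcal F_{VS}(K,\beta,d,t)}E_{f_0}\Pi_\rho\big[\|f-f_0\|_\mu\ge M\varepsilon_n\mid X,Y\big]\le e^{-n\varepsilon_n^2}.$$

This contains Theorem 2 of [5], where $t$ is called $d^*$. Condition (5) is the same there. The rate condition there is
$$\varepsilon_n^2\ge\{c_1K^2c_2^ta^{-2\beta}\}\vee\{K^2(c_3t^{c_4})^ta^tL^{1+t}/n\}$$
for suitable constants. It implies (4) if we take $c_1=C^2$, $c_2=4^{1+\beta}$, $c_3=C$ and $c_4=1$. The conclusion there has the larger bound $(n\varepsilon_n^2)^{-1}+e^{-\rho n\varepsilon_n^2}$.

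## 4. Main results II: adaptation to compositional structure

### 4.1. Multilayer setting

In the next theorem, $d,t_0,K_0$ and $\tau_0$ may depend on $n$. All other parameters of the class and of the prior are fixed.

**Theorem 2.** *Let $\Pi$ be Deep–HGP, or Deep–HGP$(q_{max},d_{max})$ with $q\le q_{max}$ and $d_1,\dots,d_q\le d_{max}$. Assume one of the following:*

*(i) $d$, $t_0$ and $\tau_0>0$ are fixed;*

*(ii) $n^{-c}\le\tau_0\le d^{-3/2}n^{-1}$ for a fixed $c>0$.*

*Set*
$$\varepsilon_n=\big(K_0t_0^{1+\beta_0}r_0\big)\vee r_1\vee\dots\vee r_q .$$
*Then there is a constant $M$, independent of $n$ and $\mu$, such that*
$$\sup_{f_0\in\mathcal F_{deep}}E_{f_0}\Pi_\rho\big[\|f-f_0\|_\mu\ge M\varepsilon_n\mid X,Y\big]\le e^{-n\varepsilon_n^2}.$$

The right side tends to zero, because $n\varepsilon_n^2\ge nr_0^2\ge n^{1/(2\gamma_0+1)}$.

*Fixed dimensions.* Case (i) gives Theorem 3 of [5], for both priors. That theorem has $L^{1+t_i}$ in place of $L^{1+t_i/2}$ in (1), and a sequence $M_n\to\infty$ in place of $M$.

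*High dimensions.* Case (ii) gives Theorem 4 of [5]. There $d\le C_1n^{C_2}$ and $\tau_0=d^{-2}n^{-1}$, so (ii) holds for large $n$. The squared rate there has the same larger logarithms, and a factor $c_2^{t_0}$ where ours has $t_0^{2+2\beta_0}\le(4^{1+\beta_0})^{t_0}$. We do not need its assumption $t_0\le L^{1/2-\delta}$. For bounded $K_0$, our rate tends to zero whenever $t_0=o(L/\log L)$.

### 4.2. Standard posteriors

The extension to $\rho=1$ in [5, Section 4.2] also follows from our prior mass bounds.

**Corollary 1.** *Give the noise variance, independently of $f$, a Gamma prior with shape $(1-\rho)n/2+1$ and rate $\rho$. Then Theorems 1 and 2 hold with $\Pi_\rho$ replaced by the $f$-marginal of the standard posterior.*

## 5. Discussion

Two features of the prior make the short proof possible. The draws are bounded, so prior mass in $L^2(\mu)$ controls the likelihood. The nodes are independent, and they remain so after each is conditioned on an event of its own. Regularity is needed only for the true layers $h_i$, and no modulus of continuity of the random layers enters.

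The argument bypasses the auxiliary bound on the supremum-norm concentration function [5, Theorem 5], and we do not reprove that bound. Like [5], we do not treat the standard posterior with known noise variance.

## 6. Proof of the main results

*Preliminaries: from prior mass to contraction.* It is well known that tempered posteriors require only a prior mass condition [19, 4]. We prove the version we need.

**Lemma 1.** *Suppose that $f_0$ and the draws from $\Pi$ take values in $I$, and that*
$$\Pi[\|f-f_0\|_\mu\le\varepsilon]\ge e^{-n\varepsilon^2}. \tag{6}$$
*Then $E_{f_0}\Pi_\rho[\|f-f_0\|_\mu\ge M\varepsilon\mid X,Y]\le e^{-n\varepsilon^2}$ for some $M=M(\rho,\sigma_0)$.*

*Proof.* Let $\Delta=f-f_0$, so that $\Delta^2\le4$. For real $s$, a Gaussian integral gives
$$E_{f_0}\Lambda_f^s=\Big(\int e^{s(s-1)\Delta^2/(2\sigma_0^2)}\,d\mu\Big)^n.$$
By convexity, $e^{bv}\le1+v(e^{4b}-1)/4$ for $v\in[0,4]$ and real $b$. Hence there are $c_1,c_2>0$, depending only on $\rho$ and $\sigma_0$, such that
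$$E_{f_0}\Lambda_f^\rho\le e^{-c_1n\|\Delta\|_\mu^2},\qquad E_{f_0}\Lambda_f^{-\rho}\le e^{c_2n\|\Delta\|_\mu^2}. \tag{7}$$

Write the posterior probability as $\mathsf N/\mathsf D$, with $\mathsf D=\int\Lambda_f^\rho\,d\Pi$. Then $E_{f_0}\mathsf N\le e^{-c_1M^2n\varepsilon^2}$. Let $B$ be the ball in (6). Jensen's inequality gives
$$\mathsf D^{-1}\le\Pi[B]^{-1}\int\Lambda_f^{-\rho}\,d\Pi(f\mid B),$$
so $E_{f_0}\mathsf D^{-1}\le e^{(1+c_2)n\varepsilon^2}$. Since $\mathsf N/\mathsf D\le1$,
$$E_{f_0}[\mathsf N/\mathsf D]\le E_{f_0}\sqrt{\mathsf N/\mathsf D}\le\big(E_{f_0}\mathsf N\cdot E_{f_0}\mathsf D^{-1}\big)^{1/2}.$$
Take $c_1M^2=3+c_2$. ∎

### 6.1. Proof of Theorem 1

From (4) and $\varepsilon_n\le1$ we get $ea\le n$ and $n\varepsilon_n^2\ge L\ge1$. Fix $A$ with active coordinates in $[a,2a]$ and the others in $[0,\xi/(8d\sqrt{\rho n})]$. Then $3\eta\le\xi\varepsilon_n/\sqrt\rho$.

Put $\varepsilon=2(1+\xi/\sqrt\rho)\varepsilon_n$. By Proposition 1, (4) and Fubini's theorem, there is an event $\mathcal E$ with
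$$P(\mathcal E)\ge e^{-n\varepsilon_n^2},\qquad E\big[\|f-f_0\|_\mu^2\mid\mathcal E\big]\le\varepsilon^2/4 .$$
Markov's inequality gives $\Pi[\|f-f_0\|_\mu\le\varepsilon\mid A]\ge\frac34e^{-n\varepsilon_n^2}$. Integrating over $A$ and using (5),
$$\Pi[\|f-f_0\|_\mu\le\varepsilon]\ge e^{-2n\varepsilon_n^2}\ge e^{-n\varepsilon^2}.$$
Lemma 1 concludes the proof. ∎

**Remark 1.** For fixed $d$, take deterministic scalings equal to $n^{1/(2\beta+t)}$ on $S$ and to $n^{-1/2}$ elsewhere. Then $\eta\le\sqrt{d/n}$. The same proof, without the integration over $A$, gives the rate $n^{-\beta/(2\beta+t)}L^{1/2+t/4}$, and hence Theorem 1 of [5].

### 6.2. Proof of Theorem 2

Constants in $\lesssim$ and $O(\cdot)$ depend only on the fixed parameters.

*Step 1: the architecture.* Under Deep–HGP, the architecture of $f_0$ has a fixed positive probability, and we condition on it.

Under Deep–HGP$(q_{max},d_{max})$, we rewrite $f_0$ instead. Append $q_{max}-q$ layers equal to the identity of $I$, each with effective dimension $1$, radius $1$ and smoothness $\beta_q\vee1$. Then bring every hidden width up to $d_{max}$ by adding zero coordinate functions, which the next layer ignores. The values $r_0,\dots,r_q$ do not change. Each new layer has $\gamma_i\ge\gamma_q$ and $t_i=1\le t_q$, so $r_i\le r_q$ because $L^{3/2}\le n$. Thus $\varepsilon_n$ does not change.

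In both cases we may now assume that $f$ and $f_0$ have the same architecture. The number of nodes is fixed.

*Step 2: the scalings.* Put $C_i=C(\beta_i)$ and define $a_i$ by $(C_ia_i)^{-\gamma_i}=r_i$. If some $a_i<1$, then $\varepsilon_n\ge C_i^{-\gamma_i}$, and the claim is trivial for large $M$ because $\|f-f_0\|_\mu\le2$. Otherwise (1) gives
$$1\le a_i\le n/e,\qquad nr_i^2=(C_ia_i)^{t_i}L^{1+t_i/2}\ge t_iL. \tag{8}$$

Call the scalings *good* if, at each node $(i,j)$, those of the coordinates active for $h_{ij}$ lie in $[a_i,2a_i]$, and the others are at most $s_i=2/(n\sqrt{d_i})$.

For all $s>0$ and a universal $c_0>0$,
$$\pi_\tau([s,2s])\ge c_0\Big(\frac s\tau\wedge\frac\tau s\Big),\qquad \pi_\tau((s,\infty))\le\frac\tau s. \tag{9}$$
For the first bound, require $|Z|\in[1,\sqrt2]$ and $|\chi|\in[s/\tau,\sqrt2s/\tau]$. For the second, condition on $Z$ and use $P(|\chi|>u)\le1/u$ and $E|Z|\le1$.

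By the first bound, each active scaling meets its constraint with probability $e^{-O(L)}$. So does each inactive scaling in a layer where $d_i$ and $\tau_i$ are fixed. In case (ii), the second bound shows that the inactive scalings of a first-layer node all meet their constraint with probability at least $1-d\tau_0/s_0\ge1/2$. By independence and (8),
$$-\log\Pi[\text{good scalings}]\lesssim t_0L\le n\varepsilon_n^2. \tag{10}$$

*Step 3: conditioning the nodes.* Fix good scalings, so that $\eta\le2/n$ at every node. Let $\mathcal E_{ij}$ be the event of Proposition 1 for node $(i,j)$ and target $h_{ij}$, and let $\mathcal E$ be the intersection of these events. By independence, (2) and (8),
$$-\log P(\mathcal E)\le\sum_{i=0}^qd_{i+1}K_i^2\,nr_i^2\lesssim n\varepsilon_n^2. \tag{11}$$

Write $E^*$ for expectation given $\mathcal E$. Each $\mathcal E_{ij}$ involves one node only, so *the nodes are still independent given $\mathcal E$*. By (3),
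$$\sup_yE^*\big(g_{ij}(y)-h_{ij}(y)\big)^2\le\delta_i^2,\qquad \delta_i=C_iK_it_i^{1+\beta_i}a_i^{-\beta_i}+6/n. \tag{12}$$

We claim that $n^{-\alpha_i}\le\varepsilon_n$. By (1), $\varepsilon_n\ge r_l\ge n^{-(\gamma_l\wedge1)}$ for every $l$. This proves the claim if $\alpha_i=1$. If $\alpha_i<1$, it follows because $\alpha_i=\gamma_l$ for the first $l>i$ with $\beta_l<1$. Since $\alpha_i\le1$ and $a_i^{-\gamma_i}=C_i^{\gamma_i}r_i$, we obtain
$$\delta_i^{\alpha_i}\lesssim K_it_i^{1+\beta_i}r_i+n^{-\alpha_i}\lesssim\varepsilon_n. \tag{13}$$

*Step 4: composing.* Fix $x\in I^d$ and put
$$F_i=g_i\circ\dots\circ g_0(x),\qquad H_i=h_i\circ\dots\circ h_0(x),\qquad \omega_i=\big(E^*|F_i-H_i|_\infty^2\big)^{1/2}.$$
By (12), $\omega_0\le\sqrt{d_1}\,\delta_0$. For $i\ge1$, write
$$F_i-H_i=(g_i-h_i)(F_{i-1})+\big(h_i(F_{i-1})-h_i(H_{i-1})\big).$$

The point $F_{i-1}$ is independent of $g_i$. Conditioning on it and using (12), the first term has mean square at most $d_{i+1}\delta_i^2$. The second term has norm at most $K_it_i|F_{i-1}-H_{i-1}|_\infty^{\beta_i\wedge1}$, by the Hölder condition if $\beta_i\le1$ and by the mean value theorem otherwise. The inequalities of Minkowski and Jensen now give
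$$\omega_i\le\sqrt{d_{i+1}}\,\delta_i+K_it_i\,\omega_{i-1}^{\beta_i\wedge1}\qquad(1\le i\le q).$$
The coefficients do not involve $d$, $t_0$ or $K_0$. Iterating with $(u+v)^b\le u^b+v^b$ for $0<b\le1$, and then using (13),
$$\omega_q\lesssim\sum_{i=0}^q\delta_i^{\alpha_i}\lesssim\varepsilon_n .$$

This holds uniformly in $x$, so $E^*\|f-f_0\|_\mu^2\lesssim\varepsilon_n^2$. By Markov's inequality, $P(\|f-f_0\|_\mu\le D\varepsilon_n\mid\mathcal E)\ge1/2$ for a large constant $D\ge1$. With (11), this bounds the prior mass of the ball given any good scalings. Integrating by (10), including the probability of the architecture and enlarging $D$, we obtain
$$\Pi[\|f-f_0\|_\mu\le D\varepsilon_n]\ge e^{-D^2n\varepsilon_n^2}.$$
Lemma 1 concludes the proof. ∎

**Remark 2.** If $\alpha_0=1$, we may take $s_0=2/\sqrt{nd}$, since $n^{-1/2}\le\varepsilon_n$. The upper bound in (ii) then relaxes to $\tau_0\le d^{-3/2}n^{-1/2}$. With a single layer, this covers the choice $\tau=(n^{1+\delta}d^4)^{-1/2}$ of [5, Corollary 3].

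## 7. Dimension-dependent bounds in mean square

We now prove Proposition 1, keeping its notation. Assume $S=\{1,\dots,t\}$, and write $W=W^A$ and $\ell=\log(ea)\in[1,a]$. The letter $C$ denotes constants that depend only on $\beta$ and may change from line to line.

Let $\mathcal G$ be the closed linear span of the variables $W(x)$ in $L^2(P)$. Its elements are jointly Gaussian and centred.

**Lemma 2.** *There is a subspace $V\subset\mathcal G$ of dimension at most $(Ca\sqrt\ell)^t$ such that*
$$\operatorname{dist}_{L^2(P)}(W(x),V)^2\le ta^{-2\beta}+2\eta^2\qquad(x\in I^d).$$

**Lemma 3.** *There is $U\in\mathcal G$ with $EU^2\le K^2(Ca)^t$ such that*
$$\big|E[UW(x)]-h(x)\big|\le CK(t/a)^\beta+\eta\qquad(x\in I^d).$$

### 7.1. Proof of Proposition 1

Enlarge $V$ so that it contains $U$ and has dimension $N$, with $1\le N\le(Ca\sqrt\ell)^t$. An orthonormal basis $Z=(Z_1,\dots,Z_N)$ of $V$ is a standard normal vector. Write
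$$U=\theta\cdot Z,\qquad W(x)=\phi(x)\cdot Z+R(x),\qquad R(x)\perp V.$$
Then $|\theta|_2^2=EU^2$, $|\phi(x)|_2^2\le EW(x)^2=1$ and $\phi(x)\cdot\theta=E[UW(x)]$. Moreover, $R(x)$ is independent of $Z$. Define
$$\mathcal E=\big\{|Z-\theta|_\infty\le a^{-\beta}/\sqrt N\big\}.$$

Consider the decomposition
$$W(x)-h(x)=\phi(x)\cdot(Z-\theta)+\big(E[UW(x)]-h(x)\big)+R(x).$$
On $\mathcal E$, the first term is at most $a^{-\beta}$ in absolute value. Lemma 3 bounds the second. The third is independent of $\mathcal E$, and its $L^2$ norm is at most $\sqrt t\,a^{-\beta}+\sqrt2\,\eta$ by Lemma 2. This proves (3).

On the cube defining $\mathcal E$, the density of $Z$ is at least $(2\pi)^{-N/2}e^{-|\theta|_2^2-1}$. Multiplying by the volume of the cube gives
$$-\log P(\mathcal E)\le EU^2+1+N\log(2Na^\beta).$$
Since $\log(2Na^\beta)\le Ct\ell$ and $t\le2^t$, this proves (2). ∎

### 7.2. Proof of Lemma 2

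Both lemmas use the following fact. Let $\mathcal T\subset I^d$, and let $\Phi$ map $\mathcal T$ into a real Hilbert space $H$, with $\langle\Phi(x),\Phi(y)\rangle=E[W(x)W(y)]$. Then $\Phi(x)\mapsto W(x)$ extends to a linear isometry between the closed spans. Composing it with the orthogonal projection onto the closed span of $\Phi(\mathcal T)$ gives a linear contraction
$$J:H\to\overline{\operatorname{span}}\{W(x):x\in\mathcal T\}$$
such that
$$J\Phi(x)=W(x),\qquad E[(Jv)W(x)]=\langle v,\Phi(x)\rangle\qquad(x\in\mathcal T,\ v\in H). \tag{14}$$

Put $w=(1+\beta)\ell$, $p=\lceil a/\sqrt w\rceil$ and $m=\lceil16w\rceil$. Cut each active axis into $p$ equal intervals, leaving the other axes whole. This divides $I^d$ into $p^t$ cells.

On a cell with centre $c$, let $s_j=A_j(x_j-c_j)$ and
$$\Phi_k(x)=\prod_{j=1}^de^{-s_j^2}\frac{(\sqrt2\,s_j)^{k_j}}{\sqrt{k_j!}},\qquad k\in\mathbb N_0^d.$$
Expanding the last factor in $e^{-(s-s')^2}=e^{-s^2}e^{-s'^2}e^{2ss'}$ shows that (14) applies on this cell, with $H=\ell^2(\mathbb N_0^d)$. Also,
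$$\Phi_k(x)^2=P(\nu=k),$$
where the $\nu_j$ are independent Poisson variables with means $2s_j^2$.

Retain the $m^t$ indices $k$ with $k_j<m$ for $j\le t$ and $k_j=0$ for $j>t$. Let $V$ be spanned by the images under $J$ of the corresponding basis vectors, collected over all cells. Then
$$\dim V\le(pm)^t\le\big(17(a\sqrt w+w)\big)^t\le(Ca\sqrt\ell)^t.$$
As $J$ is a contraction,
$$\operatorname{dist}(W(x),V)^2\le\sum_{k\text{ not retained}}\Phi_k(x)^2\le\sum_{j\le t}P(\nu_j\ge m)+\sum_{j>t}P(\nu_j\ge1).$$

For $j>t$, we have $P(\nu_j\ge1)\le2s_j^2\le2A_j^2$. For $j\le t$, we have $|s_j|\le2a/p\le2\sqrt w$, and so
$$P(\nu_j\ge m)\le e^{-m}Ee^{\nu_j}\le e^{-16w+8(e-1)w}\le e^{-2w}\le a^{-2\beta}.$$
Summing over $j$ proves the lemma. ∎

### 7.3. Proof of Lemma 3

Write $h(x)=g(x_1,\dots,x_t)$. We first find a function $u$ whose Gaussian smoothing is close to $g$, and then turn $u$ into $U$.

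*Taylor polynomials.* For $x\in I^t$, let $T_x$ be the Taylor polynomial of $g$ at $x$ of degree $\lfloor\beta\rfloor$, viewed as a polynomial on $\mathbb C^t$. For $x,y\in I^t$ and $z\in\mathbb C^t$,
$$|T_x(z)|\le K\sum_{j\le\lfloor\beta\rfloor}\frac{|z-x|_1^j}{j!}\le eK\big(1\vee|z-x|_1\big)^\beta, \tag{15}$$
$$|T_y(z)-T_x(z)|\le K\sum_{j\le\lfloor\beta\rfloor}|y-x|_1^{\beta-j}\frac{|z-y|_1^j}{j!}\le eK\big(|y-x|_1\vee|z-y|_1\big)^\beta. \tag{16}$$
To obtain (16), expand $T_y-T_x$ around $y$. Its derivative of order $k$ at $y$ is $\partial^k(g-T_x)(y)$, which is at most $K|y-x|_1^{\beta-|k|_1}$ in absolute value by Taylor's formula.

*The function $u$.* Let $G,G'$ be independent vectors in $\mathbb R^t$ with independent coordinates $G_j,G_j'\sim\mathcal N(0,1/(4A_j^2))$, and put $\zeta=G+\mathrm iG'$. Minkowski's inequality in $L^{\beta\vee1}$ gives $E|\zeta|_1^\beta\le C(t/a)^\beta$.

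The $\zeta_j$ are independent and rotation invariant, so every nonconstant monomial in $\zeta$ has mean zero. Hence
$$E\,T_x(x+\zeta)=T_x(x)=g(x).$$
This is the classical fact that an imaginary Gaussian shift undoes Gaussian smoothing on polynomials. Accordingly, define
$$u(y)=\mathbf 1_{[-2,2]^t}(y)\,\operatorname{Re}E\,T_{\Psi(y)}(y+\mathrm iG'),\qquad y\in\mathbb R^t.$$
By (15), $|u|\le eK\,E(t+|G'|_1)^\beta\le CKt^\beta$. Therefore $\int u^2\le K^2C^t$.

For $x\in I^t$,
$$Eu(x+G)-g(x)=\operatorname{Re}E\Big[\mathbf 1_{[-2,2]^t}(x+G)\,T_{\Psi(x+G)}(x+\zeta)-T_x(x+\zeta)\Big].$$
The expression in brackets has modulus at most $eK|\zeta|_1^\beta$. When the indicator is $1$, this follows from (16), because each coordinate of $\Psi(x+G)$ lies between $x_j$ and $x_j+G_j$. When it is $0$, we have $|\zeta|_1>1$, and (15) applies. Thus
$$|Eu(x+G)-g(x)|\le CK(t/a)^\beta\qquad(x\in I^t). \tag{17}$$

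*The variable $U$.* Let $\varphi$ be the density of $G$, and let $b=\prod_{j\le t}(A_j/\sqrt\pi)\le(2a)^t$. Convolution of normal densities gives
$$\int\varphi(z-x)\varphi(z-y)\,dz=b\exp\Big\{-\sum_{j\le t}A_j^2(x_j-y_j)^2\Big\}.$$
So (14) applies on $\mathcal T=I^t\times\{0\}^{d-t}$, with $H=L^2(\mathbb R^t)$ and $\Phi(x,0)=\varphi(\cdot-x)/\sqrt b$. Set $U=J(\sqrt b\,u)$. Then
$$EU^2\le b\int u^2\le K^2(Ca)^t,\qquad E[UW(x,0)]=Eu(x+G).$$

*The frozen coordinates.* Now let $x\in I^d$ and $\kappa=\exp\{-\sum_{j>t}A_j^2x_j^2\}$. For every $y\in I^t$,
$$E[W(y,0)W(x)]=\kappa\,E[W(y,0)W(x_S,0)].$$
Since $U$ lies in the closed span of the $W(y,0)$, it follows that $E[UW(x)]=\kappa\,Eu(x_S+G)$. Using $|g|\le1$,
$$\big|E[UW(x)]-h(x)\big|\le\kappa\,\big|Eu(x_S+G)-g(x_S)\big|+(1-\kappa).$$
The lemma follows from (17) and $1-\kappa\le1\wedge\eta^2\le\eta$. ∎

## Appendix: Proof of Corollary 1

The change of variables below comes from [5, Proposition 1], where the idea is credited to T. T. Mai. Apart from the trivial case in Step 2, both theorems were proved by verifying (6) with $n\varepsilon^2\ge L$. It suffices to extend Lemma 1 under this additional condition.

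Let $\Lambda_{f,v}$ be the likelihood of $f$ with noise variance $v$, divided by the true likelihood. After the substitution $v=\rho\sigma^2$, the marginal posterior of $f$ has a $\Pi$-density proportional to
$$Q_f=\int_0^\infty\Lambda_{f,v}^\rho\,e^{-v}\,dv.$$
Below, $c$ and $c'$ are positive constants depending only on $\rho$ and $\sigma_0$.

For $\sigma_0^2\le v\le\sigma_0^2(1+1/n)$ we have $\Lambda_{f,v}\ge e^{-1/2}\Lambda_f$. Hence $Q_f\ge(c/n)\Lambda_f^\rho$.

Next, put $\bar v=(1-\rho)v+\rho\sigma_0^2$ and $\psi(v)=(v^{1-\rho}\sigma_0^{2\rho}/\bar v)^{1/2}$. A Gaussian integral gives
$$E_{f_0}\Lambda_{f,v}^\rho=\Big(\psi(v)\int e^{-\rho(1-\rho)\Delta^2/(2\bar v)}\,d\mu\Big)^n.$$
The function $\psi$ is at most $1$ and strictly decreasing on $[\sigma_0^2,\infty)$. If $v\le2\sigma_0^2$, then $\bar v\le2\sigma_0^2$, and we bound the integral as in (7). If $v>2\sigma_0^2$, we use $\psi(v)\le\psi(2\sigma_0^2)<1$ and $\|\Delta\|_\mu^2\le4$. Together these give
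$$E_{f_0}Q_f\le e^{-c'n\|\Delta\|_\mu^2}.$$

The proof of Lemma 1 now applies with $Q_f$ in place of $\Lambda_f^\rho$. The bound on $E_{f_0}\mathsf D^{-1}$ gains a factor $n/c=e^{O(n\varepsilon^2)}$, which is absorbed by enlarging $M$. ∎
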